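\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Bootstrapped Critics Can Learn What to Keep\\ but Not What to Write}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stateful policy can be trained without backpropagation through time by treating its next internal state as an action. It was left open whether such a memory can be learned together with a bootstrapped critic that has no privileged information. We show that the answer depends on whether the agent can write down things it has not seen. If it can, the critic pays it for storing good news, whether or not the news is true. We solve the resulting learning dynamics on linear-quadratic recall tasks. For every trace parameter $\lambda<1$, the memory settles at a noise floor that neither more memory nor less injected noise can lower. Generically, every rest point stores at most one scalar. We also give a single task on which, for all $\lambda<1$, the rest points of nonlinear policies recover almost none of the value of memory. If instead the agent can only select among events that really occurred, the same bias becomes useful. Plain one-step Q-learning then reaches a globally near-optimal return whenever $k$ events, selected online at unknown and history-dependent times, determine the state. It needs polynomially many episodes for fixed $k$, however old the events are.
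\end{abstract}

\section{Introduction}

An agent in a Partially Observable Markov Decision Process (POMDP) must learn both what to do and what to remember. The second task is usually left to Backpropagation Through Time (BPTT). The Stochastic Stateful Policy Gradient (S2PG) of \citet{alhafez} avoids BPTT by sampling the next internal state together with the action. Memory can then be trained by ordinary actor-critic methods, one transition at a time.

The resulting gradient is exact if the critic uses Monte-Carlo returns or sees the hidden state. The remaining case is a critic that bootstraps and sees only what the policy sees. \citet{alhafez} describe it as a causality dilemma: a good memory requires accurate values, and accurate values require a good memory. They report unstable training, use privileged critics in their off-policy methods, and leave the problem open.

We show that the obstacle is not the order in which memory and values are learned. With an exact critic and an almost perfect initial memory, training still degrades the memory. A bootstrapped critic values an internal state by the situations in which that state is \emph{usually} written. The actor therefore gains by writing the state that belongs to a better situation. Whether this incentive does harm depends on what the actor is allowed to write.
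\begin{itemize}
\item \emph{Writable memory.} For the linear Gaussian version of S2PG on linear-quadratic recall tasks, we determine the limiting return from every full-rank initialization (Theorem~\ref{th:lq}). For the standard regulator cost and a delay of $L$ steps, training ends with exactly a fraction $\lambda^L$ of the value of memory. Nonlinear policies and values of $\lambda$ arbitrarily close to one do not restore good rest points (Theorem~\ref{th:circle}).
\item \emph{Verifiable memory.} If the memory can only hold real events, one-step Q-learning attains every return that those events can certify (Theorem~\ref{th:cert}). This yields global optimality in a class of POMDPs with arbitrarily long dependencies (Section~\ref{sec:app}). It also covers tasks on which the exact policy gradient has spurious local maxima.
\end{itemize}

\noindent\textbf{Related Work.} Memory writes were treated as actions by \citet{peshkin} and \citet{zhang}. \citet{kar} study Monte-Carlo gradients for such policies, and \citet{louette} study critics that see both the memory and the hidden state. The bias of bootstrapping under aliasing is classical \citep{singh}. \citet{cayci} and \citet{lambrechts} bound its effect for a \emph{fixed} memory, and \citet{gozel} computes it for a memoryless linear policy.

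The closest work is by \citet{icarte}. They show by example that a writable memory lets Q-learning imagine progress it has not made. They propose buffers of real observations and find experimentally that these work better. \citet{tasse} let the agent choose which observation to evict. Their result for bootstrapping is asymptotic and assumes that histories sharing a memory state have equal values. We make no such assumption. To our knowledge, ours is the first finite-sample guarantee of global optimality when a bootstrapped critic learns what the memory retains. The bounds of \citet{efroni} for decodable POMDPs are exponential in the \emph{age} of the oldest relevant event. Ours are exponential only in the \emph{number} of events.

Several ideas come from elsewhere. A writable memory is a form of cheap talk \citep{crawford}, and at $\lambda=0$ the sender's preferences do not depend on the cue \citep{lipnowski}. Cheap talk on a circle was studied by \citet{filipovich}. Drift along symmetry orbits is a known feature of equivariant flows \citep{field}. A verifiable memory is a disclosure game, and we use the unraveling argument of \citet{grossman} and \citet{milgrom}; see also \citet{hagenbach}. Our certificates are a sequential version of the decision lists with decreasing values of \citet{kearns}. With a single priority level, Theorem~\ref{th:cert} is close to results on Q-learning with aggregated states \citep{dong} and on securing the minimax value against an unobserved opponent \citep{tian}. The priorities allow it to exceed that worst-case value.

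\section{Bootstrapping with a Writable Memory}

\noindent\textbf{Preliminaries.~~} We consider an undiscounted POMDP with steps $t=0,\dots,T-1$, hidden states $s_t$, observations $o_t$, actions $a_t$ and rewards $r_t$. The \emph{agent state} $x_t=(t,o_t,z_t)$ includes the memory $z_t$. A stateful policy draws $u_t=(a_t,z_{t+1})\sim\pi(\cdot|x_t)$. Its expected return is $J(\pi)$, and $J^*$ is the optimum over all history-dependent policies. Given a critic $V$, the $\lambda$-return is
\begin{equation}
G_t=r_t+(1-\lambda)V(x_{t+1})+\lambda G_{t+1},\qquad G_T=V(x_T)=0. \label{eq:return}
\end{equation}
We give the method the \emph{exact} critic, defined backward in time by $V(x)=\E_\pi[G_t|x_t=x]$. Let $Q^\pi(x,u)$ be the expectation of $G_t$ when $u$ is taken at $x_t=x$ and $\pi$ is used at all other steps. The actor follows
\begin{equation}
g_\lambda(\theta)=\nabla_{\theta'}\mathcal L(\pi_{\theta'};\pi_\theta)\big|_{\theta'=\theta},\qquad
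\mathcal L(\pi';\pi)=\sum_t\E_{x_t\sim\pi}\,\E_{u\sim\pi'(\cdot|x_t)}\,Q^\pi(x_t,u). \label{eq:update}
\end{equation}
This is the expected S2PG update with generalized advantage estimation \citep{schulman}. For $\lambda=1$ it equals $\nabla J$, and for $\lambda=0$ it uses one-step targets. A \emph{rest point} is a zero of $g_\lambda$.

\subsection{Uninformative Observations}

We begin with a simple fact about entropy-regularized actors that holds in every POMDP.

\begin{lemma}{\textbf{(Erasure)}}\label{lem:erase}
Let the memory be finite. Suppose that $o_{t+1},\dots,o_{t+L}$ are constants, that $r_{t+1},\dots,r_{t+L-1}$ vanish, and that $G_{t+L}$ lies in an interval of length $B$. Then the soft update $\pi'(z'|x,a)\propto\exp(Q^\pi(x,a,z')/\alpha)$ at step $t$ is within total variation $\lambda^LB/\alpha$ of a distribution that does not depend on $(x,a)$.
\end{lemma}

The proof is in Appendix~\ref{app:erase}. With one-step targets, a single blank observation and a single exact update erase the memory, even if $\pi$ was optimal. The next two theorems show that the failure persists without any entropy bonus.

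\subsection{The Linear-Quadratic Setting}

In a \emph{recall task}, the agent sees a cue $s\sim\mathcal N(0,I_d)$ at step $0$ and writes
\[
z=Ws+\sigma\xi\in\mathbb R^m,\qquad \xi\sim\mathcal N(0,I_m),\quad \sigma>0.
\]
All later observations are blank, and $z$ is carried unchanged to step $L\ge1$. There the agent plays $a=Kz$ plus fixed Gaussian noise and receives
\begin{equation}
r=-(a-s)^\top A(a-s)-s^\top Ds,\qquad A,D\succ0. \label{eq:lq}
\end{equation}
Up to a linear change of the action, every positive definite quadratic cost whose optimal action is an invertible function of the cue has this form. The second term does not depend on the policy and has no effect on the true gradient.

The best reader plays $Kz=\E[s|z]$. For this reader, let the \emph{score} $\rho(W)\in[0,1]$ be the gain in return over having no memory, divided by the gain from a perfect memory.

\begin{theorem}{\textbf{(Limit of Bootstrapped Training)}}\label{th:lq}
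Let $\kappa=\lambda^L$. In (i) and (ii), let $W$ follow the flow of $g_\lambda$ from any initial value of rank $d$, with the reader kept at its optimum.
\begin{enumerate}
\item[(i)] If $\lambda=1$, then $\rho\to1$. If $\lambda=0$, then $\rho\to0$. If $0<\lambda<1$, then $\sigma^2(W^\top W)^{-1}$ converges to the unique solution $Y_*$ of
\begin{equation}
AY_*+Y_*A=2\,\frac{1-\kappa}{\kappa}\,D, \label{eq:lyap}
\end{equation}
and
\[
\rho\;\to\;\frac{\tr\big(A(I+Y_*)^{-1}\big)}{\tr A}\;\le\;\frac{\kappa}{\kappa+(1-\kappa)\beta}.
\]
Here $\beta$ is the smallest eigenvalue of $D$ divided by the largest eigenvalue of $A$.
\item[(ii)] If $0<\lambda<1$ and $AD\ne DA$, then $W$ does not converge, and its speed tends to a positive constant.
\item[(iii)] Suppose that $A$ has distinct eigenvalues and that $D$ has no zero entry in an orthonormal eigenbasis of $A$. Then, for every $\lambda<1$, $m$ and $\sigma$, every rest point $(W,K)$ has $\operatorname{rank}W\le1$, and hence $\rho\le\|A\|_2/\tr A$.
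\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lq}. We draw two conclusions.

\textbf{Bootstrapping acts as memory noise that cannot be turned down.} In the limit, the memory is as informative as the cue plus Gaussian noise of covariance $Y_*$. Neither $\sigma$ nor $m$ appears in \eqref{eq:lyap}. If less noise is injected, training shrinks $W$ to compensate. The regulator cost $\|s+a\|^2+\|a\|^2$ corresponds to $A=D=I/2$, for which $\rho\to\lambda^L$. With $\lambda=0.95$ and $L=60$, this is below $5\%$.

The factor $\lambda^L$ on the reward does not by itself cause this loss. If $V$ is evaluated on an independent draw of $z$ given $s$, the update of $W$ becomes $\kappa\nabla_WJ$, and $\rho\to1$ for every $\lambda>0$. The loss arises because the critic reads the write it is grading.

\textbf{A memory of more than one scalar generically never comes to rest.} The hypothesis of (iii) holds on an open and dense set of tasks, and the bound is of order $1/d$ when $A$ is well conditioned. In (ii), $W^\top W$ converges while $W$ keeps moving. The code therefore rotates forever, and stored internal states keep changing their meaning.

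\subsection{Arbitrary Policy Classes}

To treat nonlinear policies, we use a two-step task in which the cue is an angle $\omega$. Its density is $w(\omega)/2\pi$ with $w(\omega)=1+\frac12\cos\omega$. The agent writes $z$, which may take values in any measurable space. It then sees a blank observation and chooses a stake $b\in[0,1]$ and an angle $\phi$. The reward is
\begin{equation}
r=\frac{b\,h(\omega-\phi)+\Gamma\sin\omega}{w(\omega)},\qquad h(y)=1-M(1-\cos y), \label{eq:circle}
\end{equation}
with constants $M\ge2$ and $\Gamma>0$. The term containing $\Gamma$ has mean zero under every policy. A perfect memory earns $J^*=1$, and the best memoryless policy earns $0$.

Consider two curves through a policy $\pi$. The first replaces the writer's input $\omega$ by $\omega+\tau$. The second replaces the reader's output $\phi$ by $\phi+\tau$. We call $\pi$ \emph{shift-stationary} if $\mathcal L(\cdot\,;\pi)$ has zero derivative at $\tau=0$ along both curves.

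Every rest point is shift-stationary if both curves are smooth curves in parameter space. This holds for a network of any size that encodes the cue as $(\cos\omega,\sin\omega)$ and the blank as $0$, starts with a linear layer, and has an output bias on $\phi$. Policies that are greedy for their own critic are also shift-stationary.

\begin{theorem}{\textbf{(No Safe Trace Parameter)}}\label{th:circle}
Let $\varepsilon\in(0,1)$, $M=8/\varepsilon^2$ and $\Gamma=8M^2/\varepsilon$. For every $\lambda\in[0,1)$ and every memory space, every shift-stationary policy has $J(\pi)\le\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:circle}. The task does not depend on $\lambda$. The bias of the update vanishes as $\lambda\to1$, but the loss at its rest points does not. As in Theorem~\ref{th:lq}, a run that never converges may do better than every rest point.

\section{Bootstrapping with a Verifiable Memory}\label{sec:ver}

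The failures above rely on the actor being able to report a cue that it did not see. We now remove this ability. A \emph{memory architecture} assigns to each agent state $x$ a nonempty menu $\cU(x)$ of admissible choices. It also assigns to each admissible pair a \emph{key} $c(x,u)$, which is all that the critic sees. The keys form a finite set $\cC$, partitioned by step into sets $\cC_t$.

Our main examples have finite observation and action spaces. An \emph{event} is a triple $(t,o_t,a_t)$, and $\nu=T|\mathcal O||\mathcal A|$ is the number of possible events.
\begin{itemize}
\item With \emph{$k$ slots}, $z_t$ is a set of at most $k$ events, and $z_0=\emptyset$. The agent may choose any $z_{t+1}\subseteq z_t\cup\{(t,o_t,a_t)\}$ of size at most $k$. The key is $(x,u)$ itself, as in S2PG, so $|\cC|\le(2\nu+2)^{k+1}$.
\item With \emph{$k$-retrieval}, $z_t$ logs all past events. The agent chooses an action $a$ and a set $y\subseteq z_t$ of at most $k$ events. The key is $(t,o_t,y,a)$, so $|\cC|\le(\nu+1)^{k+1}$.
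\end{itemize}
In both cases the agent can conceal an event but cannot invent one.

From now on, rewards lie in $[0,1]$. The algorithm is Q-learning with a constant step size $\eta\in(0,1]$. It starts from $Q(c)=T-t$ on $\cC_t$. At each step it takes a $u_t\in\cU(x_t)$ that maximizes $Q(c(x_t,\cdot))$, and updates the key $c_t=c(x_t,u_t)$ by
\begin{equation}
Q(c_t)\leftarrow(1-\eta)\,Q(c_t)+\eta\Big(r_t+\max_{u\in\cU(x_{t+1})}Q\big(c(x_{t+1},u)\big)\Big). \label{eq:q}
\end{equation}
The maximum is zero at the last step. The algorithm uses no exploration bonus, trace or privileged input.

The keys are not Markov, and their meaning changes as the agent learns what to conceal. The following notion replaces the Markov property.

\begin{definition}{\textbf{(Certificate)}}\label{def:cert}
A certificate with $P$ levels assigns to each $c\in\cC_t$ a number $q(c)\in[0,T-t]$ and a priority level $\ell(c)\in\{1,\dots,P\}$. Let $v(x)=\max_{u\in\cU(x)}q(c(x,u))$ and $v(x_T)=0$. We require two properties.
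\begin{enumerate}
\item[(a)] For $c,c'\in\cC_t$, if $\ell(c')<\ell(c)$ then $q(c')\ge q(c)$.
\item[(b)] Let $h_t=(x_0,u_0,\dots,x_t)$ be any history that admissible choices can produce. If the key of $u$ has the smallest level among the keys available at $x_t$, then
\[
\E[\,r_t+v(x_{t+1})\mid h_t,u\,]\ge q(c(x_t,u)).
\]
\end{enumerate}
The \emph{certified return} is $J_q=\E\,v(x_0)$.
\end{definition}

Keys with $q(c)=0$ satisfy (b) automatically. Most memory contents may therefore be arbitrarily ambiguous. Moreover, a key need not be valid on histories that offer a key of smaller level.

\begin{theorem}{\textbf{(Bootstrapping Attains Every Certified Return)}}\label{th:cert}
Run \eqref{eq:q} for $N$ episodes. Let $\hat J_n$ be the return of episode $n$, and let $\iota=\log(e|\cC|N^3)$. For every POMDP, every architecture and every certificate with $P$ levels,
\[
\frac1N\sum_{n=1}^N\E\,\hat J_n\;\ge\;J_q-\frac{T|\cC|}{\eta N}-2PT^2\sqrt{\eta\iota}-\frac TN .
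\]
In particular, for $\varepsilon\in(0,1]$ and $\eta=\varepsilon^2/(36P^2T^4\iota)$, the left side is at least $J_q-\varepsilon$ after $N=\tilde O(P^2T^5|\cC|/\varepsilon^3)$ episodes.
\end{theorem}

The proof is in Appendix~\ref{app:cert}. The algorithm is not given the certificate.

\textbf{The agent still shows the critic the best news it has, and now this helps.} The proof combines two facts. First, the sum of all table entries changes in each episode by $\eta$ times the difference between realized and predicted return. Predictions therefore cannot exceed returns for long. Second, no entry falls much below its certified value. Histories that hold better evidence stop using a key before they can drag it down, and the remaining histories support its value.

\section{Applications}\label{sec:app}

All spaces in this section are finite. The proofs are in Appendix~\ref{app:apps}.

\medskip\noindent\textbf{Sparse Dependencies.} A \emph{retention rule} chooses an admissible $z_{t+1}$ for each $(x_t,a_t)$ in the $k$-slot architecture. We call a POMDP \emph{$k$-sparse decodable} if some rule has the following property. For each $x_t$ that the rule can reach under some actions, all possible trajectories that contain the events $z_t$ and show $o_t$ at step $t$ have the same state $s_t$.

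\begin{corollary}\label{cor:sparse}
In every $k$-sparse decodable POMDP, Q-learning with $k$ slots has expected average return at least $J^*-\varepsilon$ after $\tilde O\big(T^5(2\nu+2)^{k+1}/\varepsilon^3\big)$ episodes.
\end{corollary}

The $m$-step decodable POMDPs of \citet{efroni} are the case in which the rule keeps the last $m-1$ events. Here the rule is unknown, and the events it keeps may depend on what it has seen. A passive T-maze of any length has $k=1$, although it needs a window as long as the maze. There are exponentially many rules even for $k=1$, but the running time is polynomial for fixed $k$.

Some condition beyond the existence of a good $k$-slot policy is needed. A slot that is either empty or occupied can serve as a writable bit, and so can track the parity of a secret subset of binary observations. Matching the best one-slot policy in polynomial time on every POMDP would therefore solve learning parity with noise.

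\medskip\noindent\textbf{Absence of Evidence.} A few events cannot prove that an alarm \emph{never} rang. With retrieval, such a proof may be unnecessary, because only good news needs evidence. Let $V_t^*$ be the optimal value function of the fully observed problem.

\begin{corollary}\label{cor:onesided}
Suppose that the history determines the state. Suppose also that, for each $t$, the states can be listed in nonincreasing order of $V_t^*$ so that the following holds. Every history with state $s$ contains at most $k$ events that, together with $o_t$, rule out all states listed after $s$. Then Q-learning with $k$-retrieval has expected average return at least $J^*-\varepsilon$ after $\tilde O\big(|\mathcal S|^2T^5(\nu+1)^{k+1}/\varepsilon^3\big)$ episodes.
\end{corollary}

For a single decision, this condition is also necessary.

\begin{lemma}\label{lem:nec}
Suppose that the agent only observes until it makes one rewarded decision, and that the history determines the state. Suppose that the states at that step have distinct optimal values and disjoint sets of optimal actions. If the condition of Corollary~\ref{cor:onesided} fails at that step, then no $k$-retrieval policy that is greedy for its own exact critic is optimal.
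\end{lemma}

The exact gradient has no guarantee like Corollary~\ref{cor:onesided}. Suppose that an alarm rings with probability $3/4$, that silence leaves nothing to retrieve, and that a correct guess pays $1$. Let $p$ be the probability of retrieving the alarm. Let $p_1$ and $p_0$ be the probabilities of guessing that it rang, with and without the retrieved event. Then
\[
J=\tfrac34\big(p\,p_1+(1-p)p_0\big)+\tfrac14(1-p_0).
\]
For $p<2/3$, this is nondecreasing in $p_0$ and $p_1$. Every point with $p<2/3$ and $p_0=p_1=1$ is thus a local maximum of value $3/4$. The bootstrapped agent approaches the optimal return $1$, because showing the alarm raises its predicted value even when it does not yet change its action.

\medskip\noindent\textbf{Learning Within an Episode.} The memory need not determine the state at all. Let each episode draw a hidden binary concept from an unknown class $\mathcal F$ of Littlestone dimension $k$. Each observation shows a new query, together with the previous query and its label. A correct prediction pays $1$.

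\begin{corollary}\label{cor:little}
Q-learning with $k$ slots makes at most $k+\varepsilon$ expected mistakes per episode on average after $\tilde O\big(T^5(2\nu+2)^{k+1}/\varepsilon^3\big)$ episodes.
\end{corollary}

Without being told $\mathcal F$, the agent thus matches the optimal deterministic mistake bound of \citet{littlestone}.

\section{Conclusions}

A bootstrapped critic without privileged information rewards the actor for presenting good news. With a writable memory, this creates a noise floor and can remove all good rest points, for every $\lambda<1$. With a memory of real events, the same incentive leads to globally near-optimal behavior without BPTT.

The results have limits. The exact dynamics of Theorem~\ref{th:lq} concern a single write with an optimal reader, and Theorem~\ref{th:circle} concerns rest points only. Theorem~\ref{th:cert} uses a table and processes each transition once, so it covers neither neural critics nor replay buffers. We do not claim that its dependence on $T$ and $\varepsilon$ is optimal.

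\appendix
\section{Proofs of Theorems}

\subsection{Erasure}\label{app:erase}
\begin{proof}
Unrolling \eqref{eq:return} gives
\begin{equation}
G_t=r_t+(1-\lambda)\sum_{j=1}^L\lambda^{j-1}V(x_{t+j})+\lambda^LG_{t+L}. \label{eq:unroll}
\end{equation}
Since the observations are constants, the law of $x_{t+1},\dots,x_{t+L}$ depends only on $z'=z_{t+1}$. Hence
\[
Q^\pi(x,a,z')=\bar r(x,a)+f_1(z')+\lambda^Lf_2(x,a,z'),
\]
where $f_2$ lies in an interval of length $B$. Let $\pi_0(z')\propto\exp(f_1(z')/\alpha)$. Then $\pi'(z'|x,a)\ge e^{-\lambda^LB/\alpha}\pi_0(z')$ for all $z'$. The total variation distance is therefore at most $1-e^{-\lambda^LB/\alpha}\le\lambda^LB/\alpha$.
\end{proof}

\subsection{Limit of Bootstrapped Training}\label{app:lq}
\begin{proof}
Write $\mu=1-\kappa$, and define the commuting symmetric matrices
\[
S=W^\top W/\sigma^2,\qquad \Sigma=(I+S)^{-1},\qquad R=I-\Sigma=S\Sigma .
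\]
Gaussian conditioning gives $\operatorname{Cov}(s|z)=\Sigma$ and $\E[s|z]=K_*z$, where $K_*=\Sigma W^\top/\sigma^2$ and $K_*W=R$. The update of the reader is $-2A(K-K_*)\E[zz^\top]$, which vanishes only at $K=K_*$. We may therefore take $K=K_*$ in all three parts. The return is then $-\tr(A\Sigma)$ plus a constant, so $\rho=\tr(AR)/\tr A$.

\emph{The flow.} By backward induction, the critic at each of the steps $1,\dots,L$ is
\[
V(z)=\E[r|z]=-(Kz)^\top DKz+\text{const}.
\]
By \eqref{eq:unroll}, $G_0=\kappa r+\mu V(z)$. Up to terms that do not involve $z$,
\[
Q(s,z)=-\kappa(Kz-s)^\top A(Kz-s)-\mu(Kz)^\top DKz .
\]
The update of $W$ is $\E[\nabla_zQ\,s^\top]=2K^\top(\kappa A\Sigma-\mu DR)$. After rescaling time by $2/\sigma^2$, the flow is
\begin{equation}
\dot W=W\Omega,\qquad \Omega=\Sigma(\kappa A\Sigma-\mu DR). \label{eq:flow}
\end{equation}
Since $\Omega$ is bounded, the solution exists for all time and equals $W(0)$ times an invertible matrix. If $W(0)$ has rank $d$, then $Y=S^{-1}$ is defined for all time, with $R=(I+Y)^{-1}$ and $\Sigma=YR=RY$. From $\dot S=S\Omega+\Omega^\top S$ and $\dot Y=-Y\dot SY$ we obtain
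\begin{equation}
\dot S=RHR,\qquad \dot Y=-\Sigma H\Sigma,\qquad H=\kappa(AY+YA)-2\mu D. \label{eq:Y}
\end{equation}

\emph{Part (i), $0<\lambda<1$.} Fix $y_0>0$ smaller than both $\mu\beta/\kappa$ and the smallest eigenvalue of $Y(0)$. Let $\delta=y_0/(1+y_0)$. Suppose that the smallest eigenvalue of $Y$ reaches $y_0$ at some first time, with unit eigenvector $e$. At that time $\Sigma e=\delta e$, so
\[
e^\top\dot Ye=2\delta^2\big(\mu\,e^\top De-\kappa y_0\,e^\top Ae\big)>0 .
\]
This contradicts $e^\top Ye>y_0$ at all earlier times. Hence $Y\succeq y_0I$ and $\Sigma\succeq\delta I$ throughout.

Let $\alpha_1,\dots,\alpha_d$ be the eigenvalues of $A$. In an orthonormal eigenbasis of $A$, equation \eqref{eq:lyap} has the unique solution
\begin{equation}
(Y_*)_{ij}=\frac{2\mu}{\kappa}\,\frac{D_{ij}}{\alpha_i+\alpha_j}. \label{eq:entries}
\end{equation}
Let $X=Y-Y_*$ and $\Phi=\kappa\tr(AX^2)$. Then $H=\kappa(AX+XA)$, and
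\[
\dot\Phi=\tr(H\dot Y)=-\tr(H\Sigma H\Sigma)\le-\delta^2\|H\|_F^2\le-4\delta^2\kappa^2\big(\min_i\alpha_i\big)^2\|X\|_F^2 .
\]
Since $\Phi$ is bounded above and below by positive multiples of $\|X\|_F^2$, we get $Y\to Y_*$ at an exponential rate. This gives the limit of $\rho$. Evaluating the quadratic forms in \eqref{eq:lyap} at an eigenvector of $Y_*$ shows that $Y_*\succeq(\mu\beta/\kappa)I$, which gives the upper bound.

\emph{Part (i), the endpoints.} If $\lambda=0$, then $\tr\dot S=-2\tr(RDR)$. This is continuous in $S\succeq0$ and negative unless $S=0$. Since $S$ stays in a compact set, $S\to0$ and $\rho\to0$.

If $\lambda=1$, let $\Phi=\tr(AY^2)$. Then $\dot\Phi=-\|\Sigma^{1/2}H\Sigma^{1/2}\|_F^2$, which is continuous in $Y\succeq0$. If it vanishes, then $0=\tr(\Sigma H)=2\tr(AY\Sigma)$, which forces $Y=0$. The same compactness argument gives $Y\to0$ and $\rho\to1$.

\emph{Part (ii).} Substituting \eqref{eq:lyap} and $\Sigma=YR$ into \eqref{eq:flow} shows that $\Omega$ tends to
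\[
\Omega_*=\tfrac\kappa2\,\Sigma_*(AY_*-Y_*A)R_*,
\]
where the limits $\Sigma_*$ and $R_*$ are invertible. By \eqref{eq:entries}, $A$ commutes with $Y_*$ only if it commutes with $D$. So $\Omega_*\ne0$, and
\[
\|\dot W\|_F^2\to\sigma^2\tr(\Omega_*^\top Y_*^{-1}\Omega_*)>0 .
\]
A convergent trajectory of a continuous vector field has speed tending to zero. Hence $W$ does not converge.

\emph{Part (iii).} At a rest point, $W\Omega=0$. Multiplying by $W^\top/\sigma^2$ gives
\[
R\big(\kappa A-(\kappa A+\mu D)R\big)=0 .
\]
If $\kappa=0$, then $RDR=0$, so $R=0$ and $W=0$. Otherwise, let $\Pi$ be the orthogonal projection onto the range of $R$. Since $R$ is invertible on its range,
\[
\kappa\Pi A=\Pi(\kappa A+\mu D)R .
\]
Multiplying on the right by $I-\Pi$ gives $\Pi A(I-\Pi)=0$, so the range of $R$ is invariant under $A$. As the eigenvalues of $A$ are distinct, this range is spanned by the eigenvectors in some index set $\mathcal I$. On the corresponding block, the equation becomes
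\[
R_{\mathcal I}^{-1}=I+\tfrac{\mu}{\kappa}A_{\mathcal I}^{-1}D_{\mathcal I}.
\]
The left side is symmetric and $\mu>0$. Hence $D_{ij}/\alpha_i=D_{ij}/\alpha_j$ for all $i,j\in\mathcal I$. By hypothesis this is impossible for $i\ne j$, so $\operatorname{rank}W=\operatorname{rank}R\le1$. Since $0\preceq R\preceq I$, it follows that $\tr(AR)\le\|A\|_2$.
\end{proof}

\subsection{No Safe Trace Parameter}\label{app:circle}
\begin{proof}
Let $\langle\cdot\rangle$ denote the uniform average over $\omega$, so that $\E[\psi(\omega)/w(\omega)]=\langle\psi\rangle$ for every bounded $\psi$. The critic at step $1$ is $V(z)=\E[r|z]$. Define
\[
f(\omega)=\frac{\sin\omega}{w(\omega)},\qquad
\bar V(\omega)=\E[V(z)|\omega],\qquad
F(\tau)=\big\langle\E[\,b\,h(\omega-\tau-\phi)\mid\omega\,]\big\rangle .
\]
Then $\E f=0$ and $J(\pi)=F(0)$. The function $F$ is smooth because $h$ is, whatever the policy.

\emph{The two shifts.} Along the reader's shift, $\mathcal L$ equals $F(\tau)$ plus a constant. Hence $F'(0)=0$.

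At step $0$, we have $G_0=\lambda r+(1-\lambda)V(z)$. Since $w>0$, the writer's shift preserves the null sets of the law of $z$, so $V$ is defined wherever it is needed. Substituting $\omega+\tau\mapsto\omega$ shows that, along this shift and up to a constant, $\mathcal L$ equals
\[
\lambda F(\tau)+(1-\lambda)\big\langle w(\omega-\tau)\bar V(\omega)\big\rangle .
\]
Its derivative at $0$ is $\lambda F'(0)+\frac{1-\lambda}2\langle\sin\omega\;\bar V(\omega)\rangle$. Since $F'(0)=0$ and $\lambda<1$, we conclude that
\begin{equation}
\E[f(\omega)V(z)]=0 . \label{eq:ward}
\end{equation}

\emph{The memory says little about $f$.} Let $\bar f(z)=\E[f|z]$. Then $V=\Gamma\bar f+U$, where $U(z)=\E[b\,h(\omega-\phi)/w(\omega)\mid z]$ satisfies $|U|\le4M$. By \eqref{eq:ward},
\[
\Gamma\|\bar f\|_2^2=-\E[\bar fU]\le4M\|\bar f\|_2 .
\]
Hence $\|\bar f\|_2\le4M/\Gamma$.

\emph{The return is small.} We have
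\[
1-\cos(\omega-\phi)\ge\tfrac12(\sin\omega-\sin\phi)^2\ge\tfrac12\sin^2\omega-\sin\omega\sin\phi .
\]
It follows that
\[
b\,h(\omega-\phi)\le\mathbf 1\{\sin^2\omega\le2/M\}+M\sin\omega\cdot b\sin\phi .
\]
The uniform average of the indicator is $\frac2\pi\arcsin\sqrt{2/M}\le\sqrt{2/M}$. The second term contributes $M\,\E[f(\omega)\,b\sin\phi]$ to $F(0)$. The action is independent of $\omega$ given $z$, so this equals $M\,\E[\bar f(z)\,b\sin\phi]\le M\|\bar f\|_2$. Therefore $J(\pi)\le\sqrt{2/M}+4M^2/\Gamma=\varepsilon$.
\end{proof}

\subsection{Bootstrapping Attains Every Certified Return}\label{app:cert}
\begin{proof}
Let $Q^n$ be the table at the start of episode $n$. Let $V^n(x)=\max_{u\in\cU(x)}Q^n(c(x,u))$, with $V^n(x_T)=0$. Different steps use different keys, so all choices and targets in episode $n$ are computed from $Q^n$. By induction, the entries on $\cC_t$ stay in $[0,T-t]$.

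\emph{Predictions cannot exceed returns for long.} The choice is greedy, so $Q^n(c_t)=V^n(x_t)$. Summing \eqref{eq:q} over one episode gives
\[
\sum_{c\in\cC}\big(Q^{n+1}(c)-Q^n(c)\big)=\eta\sum_t\big(r_t+V^n(x_{t+1})-V^n(x_t)\big)=\eta\big(\hat J_n-V^n(x_0^n)\big).
\]
Hence, on every sample path,
\begin{equation}
\sum_{n=1}^N\big(V^n(x_0^n)-\hat J_n\big)\le\frac{T|\cC|}{\eta}. \label{eq:cons}
\end{equation}

\emph{The noise is small.} Fix $c\in\cC_t$. At its $i$-th visit, let
\[
\xi_i=r_t+v(x_{t+1})-\E[r_t+v(x_{t+1})\mid h_t,u_t].
\]
Set $\xi_i=0$ if there is no such visit. Given the earlier episodes, the current one is generated by a fixed policy. So the $\xi_i$ are martingale differences, each with a conditional range of length at most $T$. Also, $\sum_{i\ge0}\eta^2(1-\eta)^{2i}\le\eta$. For fixed $0\le j<m\le N$, the Azuma--Hoeffding inequality shows that
\begin{equation}
\sum_{i=j+1}^m\eta(1-\eta)^{m-i}\xi_i\ge-T\sqrt{\eta\iota/2} \label{eq:noise}
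\end{equation}
fails with probability at most $e^{-\iota}$. By a union bound, \eqref{eq:noise} holds for all $c$, $j$ and $m$ with probability at least $1-1/N$.

\emph{No entry falls far below its certified value.} Let $\Delta=\eta T+T\sqrt{\eta\iota/2}$ and $\gamma_t=(T-t)P\Delta$. We claim that, on the event above,
\begin{equation}
Q^n(c)\ge q(c)-\gamma_{t+1}-\ell(c)\Delta\qquad\text{for all } n\le N,\ t<T,\ c\in\cC_t. \label{eq:inv}
\end{equation}
For a given $n$, this implies $V^n(x_t)\ge v(x_t)-\gamma_t$ for all $t\le T$.

The claim holds for $n=1$. Suppose that it holds up to $n$, and that episode $n$ contains the $m$-th visit to $c\in\cC_t$. Call a visit \emph{irregular} if a key $c'$ with $\ell(c')<\ell(c)$ was available. Let $j\le m$ be the index of the last irregular visit, with $j=0$ if there is none. Put
\[
\underline q=q(c)-\gamma_{t+1}-(\ell(c)-1)\Delta-\eta T .
\]
After $j$ visits, the entry is at least $\underline q$. For $j=0$ this follows from the initialization. For $j\ge1$, greediness, the induction hypothesis and property (a) show that, just before the visit,
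\[
Q(c)\ge Q(c')\ge q(c')-\gamma_{t+1}-\ell(c')\Delta\ge\underline q+\eta T .
\]
One update lowers an entry by at most $\eta T$.

The visits $j+1,\dots,m$ are not irregular, so property (b) applies to them. By the induction hypothesis, the target at each such visit $i$ is at least
\[
r_t+v(x_{t+1})-\gamma_{t+1}\ge q(c)+\xi_i-\gamma_{t+1}\ge\underline q+\xi_i .
\]
Unrolling \eqref{eq:q} from visit $j$ and using \eqref{eq:noise}, we obtain
\[
Q^{n+1}(c)\ge\underline q-T\sqrt{\eta\iota/2}=q(c)-\gamma_{t+1}-\ell(c)\Delta .
\]
Entries that are not visited do not change, so \eqref{eq:inv} follows.

\emph{Conclusion.} On the good event, $V^n(x_0^n)\ge v(x_0^n)-TP\Delta$. Off it, $V^n(x_0^n)\ge v(x_0^n)-T$. Since $\Delta\le2T\sqrt{\eta\iota}$,
\[
\E\,V^n(x_0^n)\ge J_q-2PT^2\sqrt{\eta\iota}-T/N .
\]
Combining this with \eqref{eq:cons} proves the bound. With the stated $\eta$, each of the three error terms is at most $\varepsilon/3$ once $N\ge3T|\cC|/(\eta\varepsilon)$.
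\end{proof}

\subsection{Applications}\label{app:apps}

For each corollary, we construct a certificate and apply Theorem~\ref{th:cert}. Let $Q_t^*$ be the optimal action-value function of the fully observed problem, and note that $\E V_0^*(s_0)\ge J^*$.

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Call $x$ \emph{decoding} if the retention rule can reach it, and let $s(x)$ be the state it determines. Take $P=1$. Set $q(x,a,z')=Q_t^*(s(x),a)$ if $x$ is decoding and $z'$ follows the rule, and set $q=0$ otherwise. Then $v(x)=V_t^*(s(x))$ at every decoding $x$.

Consider any history that ends in a decoding $x$, whether or not it followed the rule. The stored events really occurred, so its state is $s(x)$. Given $a$, the reward, next state and next observation therefore have the same law as after a history that did follow the rule. If $z'$ follows the rule, then $x_{t+1}$ is decoding and $v(x_{t+1})=V_{t+1}^*(s_{t+1})$. Property (b) is now the Bellman equation. Every initial agent state is decoding, so $J_q\ge J^*$.
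\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onesided}]
Let the \emph{floor} of $(t,o,y)$ be the last state in the list that is compatible with $o$ and $y$. If $a$ is optimal at the floor $s$, give the key $(t,o,y,a)$ the value $q=V_t^*(s)$, and let its level be the position of $s$ in the list. Give all other keys the value $0$ and the level $|\mathcal S|+1$. Property (a) holds because the list is ordered by value.

Consider a history with state $s$. Every set it can retrieve is compatible with $s$, so the floor of that set is $s$ or a later state. By hypothesis, some such set has floor $s$. The available keys of smallest level therefore have value $V_t^*(s)$ and an action that is optimal at $s$. It follows that $v(x_t)=V_t^*(s_t)$ on all histories. Property (b) is again the Bellman equation, and $J_q\ge J^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
Suppose that an optimal policy is greedy for its exact critic. A key contains the action, and no action is optimal in two states. So each key in use is used in only one state $s$, and its critic value is $V^*(s)$. Suppose that such a key were available at a history whose state $s'$ has lower value. That history uses a key of value $V^*(s')<V^*(s)$, which contradicts greediness. Hence the events that each history retrieves, together with its last observation, rule out all states of lower value. This is the condition of Corollary~\ref{cor:onesided}.
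\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:little}]
We use the following fact \citep{littlestone}. If a nonempty class is split by the label of a query, at most one of the two parts has the same Littlestone dimension as the class. The \emph{standard prediction} is the label of a part of largest dimension, with the empty class having dimension $-1$.

Let $\mathcal F(z)$ be the concepts that agree with the labeled examples stored in $z$, and let $d(z)$ be its dimension. On every possible history, this class contains the hidden concept, so $d(z)\ge0$. Take $P=1$. Set $q(x,a,z')=\max\{T-t-d(z'),0\}$ if $0\le d(z')\le k-|z'|$ and $a$ is the standard prediction of $\mathcal F(z')$ for the current query. Set $q=0$ otherwise.

Consider a key of the first kind. If the prediction is correct, the reward is $1$, and keeping $z'$ gives $v(x_{t+1})\ge T-t-1-d(z')$. If it is wrong, the new example lowers the dimension. Then $d(z')\ge1$, so a slot is free. The example appears in $o_{t+1}$, and storing it gives $v(x_{t+1})\ge T-t-d(z')$. Both inequalities also hold at the last step, where $v(x_T)=0$. Since rewards and $v$ are nonnegative, property (b) follows. Finally, $v(x_0)\ge T-k$.
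\end{proof}

\end{document}
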